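# TOPOLOGICAL ENTROPY AND THE ESTIMATION OF LONG BLOCKS FOR FUNCTIONS OF GENERAL MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Let a finite-alphabet process be a function of a stationary ergodic Markov chain on a general state space, and suppose that the transition density, relative to the stationary law, is square integrable. No smoothness is assumed. We show that a single estimator recovers the $k$-block distribution from a sample path of length $n$, almost surely in variational distance, for all
$$k\le n\,2^{-\sqrt{8(h+\varepsilon)\log n}},$$
where $h$ is the topological entropy of the support. With $h-\varepsilon$ in place of $h+\varepsilon$, no estimator is consistent for all such processes of topological entropy at most $h$. If the transition operator is only assumed compact, the attainable block lengths are exactly those eventually bounded by $n^{1-\varepsilon}$ for some $\varepsilon>0$. For functions of arbitrary positive recurrent countable chains, no estimator goes beyond $O(\log n)$. We also show that the constant $8h$ governs the redundancy of universal codes in the square integrable case.

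*Key words and phrases.* Hidden Markov process, variational distance, topological entropy, block factor, redundancy.

## 1. Introduction

How long a block can be learned from a training sequence of length $n$? Marton and Shields (1994) answered this for the empirical distribution. For a weak Bernoulli process of entropy $H>0$, the frequencies of $k$-blocks approach the true probabilities in variational distance when $k\le(\log n)/(H+\varepsilon)$, and fail to do so when $k\ge(\log n)/(H-\varepsilon)$. The failure occurs because most typical blocks are missing from the sample. It does not rule out estimators that give mass to unseen blocks, and Han, Jiao and Weissman (2015) pointed out that optimality among all estimators was not addressed.

We take up this question for functions of Markov chains. When the hidden chain has finitely many states there are finitely many parameters to fit. Our concern is the case when the state space is general and unknown, and the observed letter is an arbitrary measurable function of the state. A simple example is $X_i=F(U_{i-1},U_i)$, where the $U_i$ are independent and uniform on $[0,1]$ and $F$ is any measurable finite-valued function. Such models are infinite-dimensional and have no smoothness. Nevertheless, blocks almost as long as the sample can be learned. In outline, the results are these.

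1. For square integrable transition densities, the threshold is $n\,2^{-\sqrt{8h\log n}}$, where $h$ is topological entropy. The constant 8 is sharp.
2. For compact transition operators, every length $n^{1-\varepsilon}$ is attainable, and no length $n^{1-o(1)}$ is.
3. For functions of countable aperiodic positive recurrent chains, with no further assumption, only $O(\log n)$ is possible. Thus the logarithmic order in the Marton–Shields theorem cannot be improved on the weak Bernoulli class by any estimator.

The first threshold has a simple heuristic explanation. A word of $t$ letters can select among about $2^{ht}$ directions in the space of functions of the hidden state. A Hilbert–Schmidt operator that carries $R$ directions at once must shrink most of them by about $R^{-1/2}$. To store $t$ letters, one at a time, and then release $t$ others therefore costs a factor of about $2^{-ht^2/2}$. The effect is visible in a $k$-block only if $ht^2/2\le\log k$. This leaves about $2^{2ht}=2^{\sqrt{8h\log k}}$ numbers to be learned from the $n/k$ blocks in the sample.

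One reason to study this class is that the closest results on hidden Markov processes assume finitely many hidden states. This is so for the spectral method of Hsu, Kakade and Zhang (2012), for the optimal prediction bounds of Han, Jiang and Wu (2024), and for work such as Abraham, Gassiat and Naulet (2023), where it is the emission laws that are nonparametric. The Markov approximation of Sharan, Kakade, Liang and Valiant (2018) needs only finite information between past and future, but leads to logarithmic rates. Ornstein and Weiss (1990) estimate blocks of every length for Bernoulli processes, in the weaker $\bar d$-distance.

Another reason comes from data compression. There is no universal redundancy rate for ergodic sources [Shields (1993)]. The rate is of order $\log n$ for finite hidden Markov models and $\sqrt n$ for renewal processes [Csiszár and Shields (1996)]. The square integrable class turns out to lie strictly between these two.

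Section 2 states the estimation theorems and Section 3 proves them. Section 4 treats redundancy.

## 2. Definitions and statements of results

Let $A$ be a finite alphabet containing the letters 0 and 1. Logarithms are to base 2. A *process* is the law $\mu$ of a stationary sequence $\{X_i\}$ with values in $A$, and $\mu_k$ is the law of $X_1^k=(X_1,\dots,X_k)$. The variational distance is $|p-q|=\sum_w|p(w)-q(w)|$. The *topological entropy* of $\mu$ is
$$h=\lim_{s\to\infty}\frac1s\log\big|\{w\in A^s:\mu_s(w)>0\}\big|\le\log|A|.$$

An *estimator* assigns to each $k$ and each $x_1^n$ a probability distribution $\tilde\mu_k=\tilde\mu_k(\cdot\mid x_1^n)$ on $A^k$. One example is the empirical distribution $\hat\mu_k$ of the $n-k+1$ overlapping $k$-blocks. A sequence of positive integers $\{k(n)\}$ is *attainable* for a class of processes if some estimator satisfies
$$\big|\tilde\mu_{k(n)}(\cdot\mid X_1^n)-\mu_{k(n)}\big|\to0\quad\text{in probability}$$
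for each $\mu$ in the class. No uniformity in $\mu$ is required, which makes the negative results stronger.

We call $\mu$ a *function of a Markov chain* if $X_i=f(Z_i)$, where $\{Z_i\}$ is a stationary ergodic Markov chain on a standard Borel space and $f$ is measurable. Periodic chains are allowed. Let $\pi$ be the law of $Z_0$, and let $P\varphi(z)=E(\varphi(Z_1)\mid Z_0=z)$ be the transition operator on the real space $L^2(\pi)$. We use two kinds of classes.

- $\mathcal H_r$ consists of the processes with a representation in which the law of $(Z_0,Z_r)$ has a density in $L^2(\pi\times\pi)$.
- $\mathcal K$ consists of the processes with a representation in which $P$ is compact.

Thus $\mathcal H_1\subseteq\mathcal K$. The class $\mathcal H_1$ contains the functions of finite irreducible chains, and all measurable finite quantizations of a stationary Gaussian first-order autoregression.

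The first two theorems locate the threshold for $\mathcal H_1$.

**THEOREM 1.** *Let $0<\varepsilon<h\le\log|A|$. If $k(n)\ge n2^{-\sqrt{8(h-\varepsilon)\log n}}$ for infinitely many $n$, then $\{k(n)\}$ is not attainable for the members of $\mathcal H_1$ of topological entropy at most $h$.*

**THEOREM 2.** *There is an estimator, depending only on $A$, with the following property. If $\mu\in\mathcal H_r$ has topological entropy $h$ and $\varepsilon>0$, then*
$$\max\Big\{|\tilde\mu_k-\mu_k|:\ k\le n2^{-\sqrt{8r(h+\varepsilon)\log n}}\Big\}\to0\quad\text{a.s.}$$

For compact operators there is a necessary and sufficient condition.

**THEOREM 3.** *A sequence $\{k(n)\}$ is attainable for $\mathcal K$ if and only if $k(n)\le n^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. In that case the estimator of Theorem 2 converges almost surely.*

Some assumption on the operator is needed to get past logarithmic lengths.

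**THEOREM 4.** *If $\limsup k(n)/\log n=\infty$, then $\{k(n)\}$ is not attainable for the functions of countable, irreducible, aperiodic, positive recurrent chains. In particular, it is not attainable for the weak Bernoulli processes.*

An *$r$-block factor* is a process $X_i=F(U_{i-r+1},\dots,U_i)$, where the $U_i$ are i.i.d. in a standard Borel space and $F$ is measurable.

**COROLLARY 1.** *Every $r$-block factor satisfies the conclusion of Theorem 2. Every 2-block factor satisfies it with $r=1$.*

For alphabets of at least five letters, the order $\sqrt{\log|A|\log n}$ of the exponent is already necessary for 2-block factors.

**THEOREM 5.** *Let $|A|\ge5$, $b=\lfloor(|A|-1)/2\rfloor$ and $0<\varepsilon<4$. If $k(n)\ge n2^{-\sqrt{(4-\varepsilon)\log b\,\log n}}$ for infinitely many $n$, then $\{k(n)\}$ is not attainable for the 2-block factors.*

## 3. Proofs of results

We begin with Theorem 1. The plan is to hide a large table of bits in the law of the process, so that a typical $k$-block displays an entry of the table while the sample displays only a small fraction of the entries. The first lemma is a form of the hypercube argument of Assouad (1983).

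**LEMMA 1.** *Let $C_1,C_2,\dots$ be finite sets, and let the process $\mu^\theta$ depend measurably on a sequence $\theta$ of functions $\theta_j:C_j\to\{0,1\}$. Let $n_j\to\infty$ and $k_j\le k(n_j)$. Suppose that the following hold as $j\to\infty$, uniformly in $\theta$.*

(a) *A map $\Phi_j:A^{k_j}\to C_j\times\{0,1\}$, not depending on $\theta$, carries $\mu^\theta_{k_j}$ to within $o(1)$ of the uniform distribution on the graph of $\theta_j$.*

(b) *Changing any one value $\theta_j(c)$ changes $\mu^\theta_{n_j}$ by $o(1)$, uniformly in $c$.*

*Then $\{k(n)\}$ is not attainable for the family $\{\mu^\theta\}$.*

**PROOF.** Take any estimate at time $n_j$, pass to its marginal on $A^{k_j}$, and let $\nu$ be the image under $\Phi_j$. For $c\in C_j$ and a bit $\xi$, put
$$d_c(\xi)=\min\Big\{\frac2{|C_j|},\ \Big|\nu(c,\xi)-\frac1{|C_j|}\Big|+\nu(c,1-\xi)\Big\}.$$
By (a), the estimation error is at least $\sum_cd_c(\theta_j(c))-o(1)$. Also $d_c(0)+d_c(1)\ge2/|C_j|$.

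Let all the values $\theta_j(c)$ be independent fair bits. Pair each $\theta$ with the sequence obtained by changing $\theta_j(c)$. By (b), the expectation of $d_c(\theta_j(c))$, over both $\theta$ and the sample, is at least $(1-o(1))/|C_j|$. The expected error, averaged over $\theta$, is thus at least $1-o(1)$. Errors are at most 2, so Fatou's lemma gives a $\theta$ for which the upper limit of the expected error is at least 1. □

The tables will be attached to layered graphs. Hiding parity checks in a hidden Markov model is a familiar device; see Mossel and Roch (2006). What matters here is how much probability the checks can be given.

Given finite sets $A_1,A_2,\dots$, let $W_t=A_1\times\cdots\times A_t$, with $W_0$ consisting of the empty word. The graph $\Gamma(m)$ has $\ell=2m+2$ layers $V_1,\dots,V_\ell$, which are disjoint copies of
$$W_0,W_1,\dots,W_m,W_m,\dots,W_1,W_0.$$
Edges lead from each layer to the next. In the first half an edge appends a letter, and in the second half it deletes the last letter. Every $u\in V_{m+1}$ is joined to every $v\in V_{m+2}$ by a *middle edge*. A *full path*, from $V_1$ to $V_\ell$, is determined by its middle edge $c=(u,v)\in C=W_m\times W_m$, which we call its *label*. A uniformly chosen edge out of a uniform vertex of $V_i$ leads to a uniform vertex of $V_{i+1}$.

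We use a graph $\Gamma(m_j)$, with $\ell_j$ layers and label set $C_j$, for each *level* $j\ge1$. The levels have weights
$$\alpha_1=\tfrac14,\qquad \alpha_{j+1}=\frac{\alpha_j}{2n_j^*},\qquad\text{where } n_j^*=n_j|C_j|.$$
Note that $\alpha_j$ is fixed before $m_j$, $k_j$ and $n_j$ are chosen, and that
$$\sum_j\alpha_j\le\tfrac12,\qquad n_j^*\sum_{i>j}\alpha_i\le\alpha_j\to0.\tag{1}$$

Fix a rational $\lambda\in(0,1)$. Let $A_t=A$ if $\lfloor\lambda t\rfloor>\lfloor\lambda(t-1)\rfloor$, and $A_t=\{1\}$ otherwise. Fix also a large integer $s$. We define a countable Markov chain with the following states, each of which shows a letter.

- There are $s+2$ *marker* states, traversed in order, which show the word $10^s1$.
- There is one *spare* state, which shows 1.
- There are pairs $(z,\xi)$, with $z$ a vertex of some level and $\xi$ a bit. Such a state shows the last letter of $z$, or $\xi$ if $z$ is an empty word.

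At the end of the marker the chain moves to the spare state with probability $1/4$, and to a uniform state in layer $i$ of level $j$ with probability $e_{j,i}$. From a state in layer $i<\ell_j$ of level $j$, it follows a uniformly chosen edge with probability $p_{j,i}>0$. The bit is then kept, except that $\theta_j(c)$ is added to it mod 2 on the middle edge $c$. In all remaining cases the chain starts the marker again.

A *cycle* lasts from one start of the marker to the next, and a *run* is a stay in one of the graphs. We take $s$ so large that no run shows $s$ consecutive zeros, so the markers can be read from the output. The probability that a cycle contains a full run of level $j$ is
$$\tau_j=e_{j,1}\prod_{i<\ell_j}p_{j,i}.$$

Three choices of the probabilities will be used:

(I) $e_{j,i}=\alpha_j/\ell_j$ and $p_{j,i}\le\big(\alpha_j/(\ell_j|V_i|)\big)^{1/2}$, where $V_i$ is layer $i$ of level $j$.

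(II) $e_{j,i}=\alpha_j/\ell_j$ and $p_{j,i}\le\alpha_j$.

(III) $0<e_{j,1}\le\alpha_j/\ell_j$, $e_{j,i}=0$ for $i>1$, and $p_{j,i}=1$.

In cases (I) and (II) we have $p_{j,i}\le1/2$, so a cycle visits a given layer of level $j$ with probability between $\alpha_j/\ell_j$ and $2\alpha_j/\ell_j$. In every case the mean time per cycle in level $j$ is at most $2\alpha_j$, and the mean cycle length is at most $s+4$. Cycles of lengths $s+2$ and $s+3$ both occur. Hence the chain is irreducible, aperiodic and positive recurrent. Its stationary law $\pi$ is uniform on each layer and gives level $j$ mass at most $2\alpha_j$. Let $\mu^\theta$ be the stationary output process.

**LEMMA 2.** *In case* (I), *$\mu^\theta\in\mathcal H_1$, and in case* (II), *$\mu^\theta\in\mathcal K$. In all three cases, $\{k(n)\}$ is not attainable for $\{\mu^\theta\}$ provided that $m_j$ and $n_j$ are strictly increasing and*
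$$k_j\le\min\{k(n_j),n_j\},\qquad \tau_j=\frac j{k_j},\qquad |C_j|\ge\frac{j^2n_j}{k_j}.\tag{2}$$

**PROOF.** The squared $L^2$ norm of the transition density is
$$\sum_{y,y'}\frac{\pi(y)P(y,y')^2}{\pi(y')}=\sum_{y,y'}P(y,y')P^*(y',y),$$
where $P^*$ is the reversed chain. The terms with a fixed $y$, or a fixed $y'$, sum to at most 1. So the marker and spare states contribute at most $2(s+3)$.

In cases (I) and (II), consecutive layers have masses within a factor of 2 of each other. If the vertices of $V_i$ have outdegree $d$, then $|V_{i+1}|\le d|V_i|$, and the transitions from layer $i$ to layer $i+1$ contribute at most
$$4|V_{i+1}|p_{j,i}^2/d\le4|V_i|p_{j,i}^2.$$
In case (I) this is at most $4\alpha_j/\ell_j$, so the whole sum is finite.

In case (II), $P$ is an operator of finite rank plus the direct sum of its restrictions to the levels. The restriction to level $j$ has finite rank and row sums at most $\alpha_j$, and its adjoint has row sums at most $2\alpha_j$. Its norm is therefore at most $\sqrt2\,\alpha_j$. Hence $P$ is compact.

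We next check (a) of Lemma 1. A full run of level $j$ with label $(u,v)$ shows
$$\xi\,u_1\cdots u_{m_j}\,v_{m_j}\cdots v_1\,\xi',\tag{3}$$
where $\xi+\xi'=\theta_j(u,v)$ mod 2. Let $\Phi_j$ find the first string of the form (3) that stands between consecutive markers and return $((u,v),\xi+\xi')$. If there is none, let it return a fixed value.

By (1), with probability $1-o(1)$ no level above $j$ is visited up to time $n_j^*$. On this event a cycle starts by time $s+\ell_j+3$, and every run of length $\ell_j$ is a full run of level $j$. Since $\tau_j\le1/\ell_j$, we have $\ell_j\le k_j/j$. From the first start of a cycle, the time needed to complete a full run of level $j$ has mean at most $(s+4)/\tau_j=o(k_j)$, by Wald's identity. The label of that run is uniform on $C_j$. This proves (a).

For (b), consider the two-sided stationary chain. With the bits erased, its law does not depend on $\theta$. Given the erased path, the bits of each run are determined by one fair bit, independently for different runs. Take this to be the first bit if the run starts in the first layer, and the last bit otherwise. If we keep the path and these fair bits and change $\theta_j(c)$, the output changes only at the last letter of a full run of level $j$ with label $c$. The expected number of such positions in $[1,n_j]$ is at most $n_j\tau_j/|C_j|\le1/j$. □

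**PROOF OF THEOREM 1.** Choose $\lambda$ so that $h'=\lambda\log|A|$ lies in $(h-\varepsilon,h)$, and choose $\kappa\in(0,1)$ with $\kappa^2h'>h-\varepsilon$. Then $\log|W_t|=h't+O(1)$.

We first bound the topological entropy. The sequence $\{A_t\}$ is periodic. So the number of strings of length $t$ that can stand between consecutive markers is at most $c_0(t+1)2^{h't}$, with $c_0$ independent of $s$ and the $m_j$. Take $s$ so large that
$$\sum_{t\ge0}c_0(t+1)2^{h't}\,2^{-h(t+s+2)}\le1.$$
By induction, at most $2^{hn}$ words of length $n$ are shown by a succession of whole cycles. A general word involves at most two further pieces of cycles, and there are $O(2^{ht})$ such pieces of length $t$. Hence $\mu^\theta$ has topological entropy at most $h$.

Now use case (I), and suppose the levels below $j$ have been chosen. Take a large $n$ at which the hypothesis holds, and put
$$k=\Big\lceil n2^{-\sqrt{8(h-\varepsilon)\log n}}\Big\rceil,\qquad m=\Big\lfloor\kappa\sqrt{2(\log n)/h'}\Big\rfloor.$$
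With the largest values of $p_{j,i}$ allowed by (I), and with $\alpha_j$ fixed,
$$\log\frac1{\tau_j}=\frac12\sum_i\log|V_i|+O(m\log m)=\frac{h'm^2}2+O(m\log m)=(\kappa^2+o(1))\log n.$$
Since $\log k\sim\log n$, this $\tau_j$ exceeds $j/k$ for large $n$. We lower $p_{j,1}$ to obtain equality. Moreover,
$$\log|C_j|=2h'm+O(1)=\kappa\sqrt{8h'\log n}+O(1),\tag{4}$$
which exceeds $\log(j^2n/k)$ for large $n$. Thus (2) holds with $(n_j,k_j,m_j)=(n,k,m)$, and Lemma 2 applies. □

The positive results rest on a bound for the number of essentially different $k$-block distributions. We use the description of a process by products of operators, as in Jaeger (2000).

Let $B$ be a set of $b\ge2$ letters. A *positive system* is a family $\{K_\beta:\beta\in B\}$ of compact, positivity preserving operators on some $L^2(\pi)$, whose sum $P$ satisfies $P1=P^*1=1$. Write $K_w=K_{w_1}\cdots K_{w_m}$. The system defines distributions $\nu_m(w)=\langle1,K_w1\rangle$ on $B^m$. Positivity gives $\|K_w\|\le1$ and
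$$\sum_{w\in B^m}|\langle\varphi,K_w\psi\rangle|\le\langle|\varphi|,P^m|\psi|\rangle\le\|\varphi\|\,\|\psi\|.\tag{5}$$

For a compact operator $K$, let $a_j(K)$ be its distance, in operator norm, from the operators of rank at most $j$. The distance is attained, $a_j(K^*)=a_j(K)$, and
$$a_{i+j}(KK')\le a_i(K)\,a_j(K').\tag{6}$$
Indeed, if $F$ and $F'$ have ranks at most $i$ and $j$, then $KK'-(K-F)(K'-F')=FK'+(K-F)F'$ has rank at most $i+j$.

The next lemma reduces a long block to a family of short products. It is an operator renewal argument, in the spirit of Sarig (2002), in which a return to a finite-dimensional subspace plays the part of a renewal. For a matrix, $\|\cdot\|_1$ denotes the sum of the absolute values of the entries.

**LEMMA 3.** *Suppose a positive system satisfies $a_j(K_\beta)\le\eta$ for all $\beta$. Put $d=bj+1$. There are $d\times d$ matrices $G_w$, indexed by nonempty words, with the following properties.*

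(a) *Each entry of $G_w$, $w\in B^\ell$, has the form $\langle e,K_{w_1}\bar K_{w_2}\cdots\bar K_{w_\ell}e'\rangle$. Here $e,e'$ have norm at most 1 and do not depend on $w$, $\|\bar K_\beta\|\le\eta$, and $a_i(\bar K_\beta)\le a_i(K_\beta)$ for all $i\ge0$.*

(b) *Let $0<\delta\le1$. Any matrices $G'_w$ with $\sum_{|w|\le k}\|G'_w-G_w\|_1\le\delta/(4kd^4)$ determine, by a fixed rule, a function $\nu'$ on $B^k$ with $|\nu'-\nu_k|\le\delta/2$.*

**PROOF.** Take best approximations of rank at most $j$ to the $K_\beta$. Let $\Pi$ be the orthogonal projection onto the span of their ranges and the constant 1. Then $\bar K_\beta=(I-\Pi)K_\beta$ has norm at most $\eta$. Let $e_1=1,e_2,\dots,e_d$ be an orthonormal basis of this span, padded with zero vectors if necessary. Define
$$G_w(i,i')=\langle e_i,K_{w_1}\bar K_{w_2}\cdots\bar K_{w_\ell}e_{i'}\rangle,\qquad T_w(i,i')=\langle e_i,K_we_{i'}\rangle,$$
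and let $T_\emptyset=I$. This gives (a).

Insert $\Pi+(I-\Pi)$ between consecutive factors of $K_w$, and group the terms by the first appearance of $\Pi$. The result is
$$T_w=\sum_{uv=w,\ u\ne\emptyset}G_uT_v.$$
In other words, $T=(I-G)^{-1}$ as a formal power series in noncommuting letters. Put $T'=(I-G')^{-1}$ and $\nu'(w)=T'_w(1,1)$. Then
$$T'-T=T(G'-G)T'.$$

Write $|T|_m=\sum_{|w|=m}\|T_w\|_1$. By (5), $|T|_m\le d^2$ for every $m$. Therefore, for $m\le k$,
$$|T'-T|_m\le d^2\,\frac{\delta}{4kd^4}\sum_{l=0}^{m-1}|T'|_l.$$
By induction on $m$ we get $|T'-T|_m\le\delta/2$ and $|T'|_m\le2d^2$. Since $\nu_k(w)=T_w(1,1)$, part (b) follows. □

The short products can be compressed further, and this is where the square root appears. The second half of the following proof is the tensor-train construction of Oseledets (2011).

**LEMMA 4.** *Let $\gamma>0$, $\Lambda\ge1$, and*
$$g(w)=\langle e,M^1_{w_1}\cdots M^\ell_{w_\ell}e'\rangle,\qquad w\in B^\ell.$$
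*Suppose the vectors and operators have norm at most 1, and $a_j(M^i_\beta)\le\Lambda(j+1)^{-\gamma}$ for all $i,j,\beta$. Let $t\ge1$ be an integer and $R=2tb^t$. Then there are $R\times R$ matrices $Y^i_\beta$ of operator norm at most 1, and a number $c$ with $|c|\le b^{\ell/2}$, such that for all $w$,*
$$\big|g(w)-c\,(Y^1_{w_1}\cdots Y^\ell_{w_\ell})(1,1)\big|\le\ell\,(b\Lambda)^\ell\,b^{-\gamma t(t-1)}.$$

**PROOF.** Let $O_i$ send a vector $\varphi$ to $(\langle e,M^1_{u_1}\cdots M^i_{u_i}\varphi\rangle)_{u\in B^i}$, in the Euclidean space $\mathbb R^{B^i}$. This operator is the map $\varphi\mapsto(M^i_\beta\varphi)_{\beta\in B}$ followed by the direct sum of $b$ copies of $O_{i-1}$. Hence (6) gives
$$a_{bq+bj}(O_i)\le\sqrt b\,\Lambda(j+1)^{-\gamma}\,a_q(O_{i-1}).\tag{7}$$
We claim that, for all $i,t\ge0$,
$$a_{tb^t}(O_i)\le(\sqrt b\,\Lambda)^i\,b^{-\gamma t(t-1)/2}.\tag{8}$$
For $t=0$ this holds because $\|O_i\|\le b^{i/2}$. For $i=0$ and $t\ge1$ it holds because $O_0$ has rank at most 1. The induction step is (7) with $q=(t-1)b^{t-1}$ and $j=b^{t-1}$.

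Regard $g$ as a matrix $H_i$ with rows indexed by $B^i$ and columns by $B^{\ell-i}$. Then $H_i=O_i(O'_{\ell-i})^*$, where $O'_{\ell-i}$ is built in the same way from $e'$ and the adjoint operators, in reverse order. Apply (8) to both factors and use (6). Passing from operator norm to the Euclidean norm of the entries costs at most $b^{\ell/2}$. So $H_i$ is within Euclidean distance
$$\sigma=(b\Lambda)^\ell b^{-\gamma t(t-1)}$$
of a matrix of rank at most $R$.

We now choose subspaces $E_i\subseteq\mathbb R^{B^i}$ of dimension at most $R$, starting with $E_0=\mathbb R$. Let $g_i$ be the orthogonal projection of $g$ onto $E_i\otimes\mathbb R^{B^{\ell-i}}$. As a $B^i\times B^{\ell-i}$ matrix, $g_{i-1}$ is $H_i$ multiplied on the left by the projection onto $E_{i-1}\otimes\mathbb R^B$. It is therefore also within $\sigma$ of rank $R$. Let $E_i$ be the column space of its singular value decomposition truncated at rank $R$. Then
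$$E_i\subseteq E_{i-1}\otimes\mathbb R^B,\qquad\|g_i-g_{i-1}\|\le\sigma.$$
At the last step $E_\ell$ is spanned by $g_\ell$, and $\|g-g_\ell\|\le\ell\sigma$.

Choose orthonormal bases $\{\varphi^i_x\}$ of the $E_i$, with $\varphi^0_1=1$. The inclusions give
$$\varphi^i_y(u\beta)=\sum_x\varphi^{i-1}_x(u)\,Y^i_\beta(x,y).$$
Each $Y^i_\beta$ is a block of an isometry, so has norm at most 1. Pad these matrices with zeros to size $R\times R$. Then $g_\ell(w)=c\,(Y^1_{w_1}\cdots Y^\ell_{w_\ell})(1,1)$, where $|c|=\|g_\ell\|\le\|g\|\le b^{\ell/2}$. □

For a class $\mathcal D$ of systems or processes, a *$\delta$-net at length $k$* is a set of probability distributions that comes within $\delta$ of the $k$-block distribution of every member. Let $N(\mathcal D,k,\delta)$ be the least size of such a net.

**LEMMA 5.** *Let $0<\delta\le1$ and $L=\log(k/\delta)$. The following hold as $L\to\infty$, with the other parameters fixed.*

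(a) *For the positive systems with $a_j(K_\beta)\le\Lambda(j+1)^{-\gamma}$ for all $j$ and $\beta$,*
$$\log N\le2^{\sqrt{4L(\log b)/\gamma}+O(L^{1/4})}.$$

(b) *For a fixed $j$ and $0<\eta\le1/(2b)$, and the positive systems with $a_j(K_\beta)\le\eta$ for all $\beta$,*
$$\log N=O(L2^{\kappa L}),\qquad\kappa=\frac{\log b}{\log(1/(b\eta))}.$$

**PROOF.** In both cases we apply Lemma 3 with $b\eta\le1/2$. Put $\delta_1=\delta/(4kd^4)$. The entries of $G_w$ are bounded by $\eta^{|w|-1}$, so
$$\sum_{|w|>\ell_0}\|G_w\|_1\le2bd^2(b\eta)^{\ell_0}.$$
Let $\ell_0$ be the least positive integer for which the right side is at most $\delta_1/2$, and set $G'_w=0$ for $|w|>\ell_0$. It then suffices to describe each entry of the remaining matrices to within
$$\delta_2=\frac{\delta_1}{4d^2b^{\ell_0}}.$$
By Lemma 3, two systems with the same description have $k$-block distributions within $\delta$ of each other. So $\log N$ is at most the number of bits in a description.

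In case (b), $\ell_0=L/\log(1/(b\eta))+O(1)$. There are $O(2^{\kappa L})$ entries, and each needs $O(L)$ bits.

In case (a), we may assume $\Lambda\ge1$. Take $j=\lceil2^{L^{1/4}}\rceil$ and $\eta=\Lambda(j+1)^{-\gamma}$. Then
$$\log d=O(L^{1/4}),\qquad\ell_0=O(L^{3/4}),\qquad\log(1/\delta_2)=L+O(L^{3/4}).$$
Apply Lemma 4 to each of the $d^2\ell_0$ functions $w\mapsto G_w(i,i')$ on $B^\ell$, $\ell\le\ell_0$. Use the least $t$ for which $\ell_0(b\Lambda)^{\ell_0}b^{-\gamma t(t-1)}\le\delta_2/2$. This $t$ satisfies $\gamma t^2\log b=L+O(L^{3/4})$.

Rounding the entries of the $Y^i_\beta$ to within $\zeta\le1/(\ell R)$ changes their products by at most $2\ell R\zeta$. Hence $O(L)$ bits for $c$ and for each entry keep the further error below $\delta_2/2$. The total number of bits is
$$O(d^2\ell_0^2R^2L)=2^{2t\log b+O(L^{1/4})},$$
which is the stated bound. □

**LEMMA 6.** *There are classes $\mathcal D_1,\mathcal D_2,\dots$ of processes, depending only on $A$, such that the following hold for each $\varepsilon>0$. Here $0<\delta\le1$.*

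(a) *Each $\mu\in\mathcal H_r$ of topological entropy $h$ lies in some $\mathcal D_i$ with $\log N(\mathcal D_i,k,\delta)\le2^{\sqrt{8r(h+\varepsilon)\log(k/\delta)}}$ for all large $k/\delta$.*

(b) *Each $\mu\in\mathcal K$ lies in some $\mathcal D_i$ with $\log N(\mathcal D_i,k,\delta)\le(k/\delta)^\varepsilon$ for all large $k/\delta$.*

**PROOF.** For each $s$, each $B\subseteq A^s$ with $|B|\ge2$, and each class of systems in Lemma 5 with rational parameters, take the processes whose successive nonoverlapping $s$-blocks are described by such a system. This is a countable list. A net for $\lceil k/s\rceil$ blocks gives a net for $k$ letters by taking marginals.

For a function of a Markov chain, put $K_a\varphi=P(1_{\{f=a\}}\varphi)$. Then
$$K_w\varphi(z)=E\big(1_{\{X_1^s=w\}}\varphi(Z_s)\mid Z_0=z\big),\qquad w\in A^s.$$
Thus $\mu_s(w)=\langle1,K_w1\rangle$, and $K_w=0$ whenever $\mu_s(w)=0$. If $P$ is compact, so are the $K_a$. Part (b) follows from Lemma 5(b) with $s=1$ and $\eta$ small.

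Let $\mu\in\mathcal H_r$. For $w\in A^r$, the operator $K_w$ has a kernel lying between 0 and the density of $(Z_0,Z_r)$. It is therefore Hilbert–Schmidt, and $a_j(K_w)=O((j+1)^{-1/2})$. If $s$ is a multiple of $r$, then (6) gives
$$a_j(K_w)\le\Lambda(j+1)^{-s/(2r)},\qquad w\in A^s,$$
for some integer $\Lambda$ depending on $s$ and the chain.

Let $B$ be the set of $s$-words of positive probability, with a second word added if there is only one. With $\gamma=s/(2r)$,
$$\frac{4\log|B|}{\gamma}=8r\,\frac{\log|B|}s\to8rh\qquad\text{as }s\to\infty.$$
Fix a large $s$ and apply Lemma 5(a). □

To select from a net we need an exponential bound that is uniform in the block length.

**LEMMA 7.** *Let $\mu$ be a function of a Markov chain for which $P^r$ is compact. For each $\varepsilon\in(0,1)$ there is a $c>0$ such that, whenever $n/k\ge1/c$ and $D\subseteq A^k$,*
$$\operatorname{Prob}\big(|\hat\mu_k(D)-\mu_k(D)|>\varepsilon\big)\le2e^{-cn/k}.$$

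**PROOF.** Let $\Pi_0$ be the projection onto the constants. By ergodicity, the averages $\bar P_q=q^{-1}\sum_{i=0}^{q-1}P^i$ converge strongly to $\Pi_0$. By compactness, $\bar P_qP^r\to\Pi_0$ in norm. Since $\|\bar P_q-\bar P_qP^r\|\le2r/q$, also $\bar P_q\to\Pi_0$ in norm.

Let $m=Jk$, with $J$ a large integer, and let $F$ be the fraction of $i\in[1,m]$ for which $X_i^{i+k-1}\in D$. Write $p=\mu_k(D)$. By the Markov property, the indicators at $i$ and $i+k-1+q$ have covariance $\langle\varphi,(P^q-\Pi_0)\psi\rangle$, where $0\le\varphi,\psi\le1$ do not depend on $i$ or $q\ge0$. Thus
$$\operatorname{Var}F\le\frac2m\Big(k+\max_{q\le m}q\|\bar P_q-\Pi_0\|\Big).$$
This tends to 0 as $J\to\infty$, uniformly in $k$ and $D$.

Define an operator $S$ by
$$\langle\varphi,S\psi\rangle=E\big[\varphi(Z_1)(F-p)\psi(Z_{m+k-1})\big].$$
Then $\|S\|\le1$ and $|\langle\varphi,S\psi\rangle|\le\|\varphi\|_\infty\|\psi\|_\infty(\operatorname{Var}F)^{1/2}$. The images of the unit ball under $P^r$ and its adjoint can be approximated arbitrarily well by finite sets of bounded functions. It follows that $\|P^rSP^r\|\le\varepsilon/4$ for all large $J$, uniformly in $k$ and $D$.

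Put $m'=m+k-2+2r$ and $t=\lfloor n/m'\rfloor$. Let $F_1,\dots,F_t$ be the shifts of $F$ by $0,m',\dots,(t-1)m'$. For $0<u\le1$ and $v=e^u-1$, convexity and the Markov property give
$$Ee^{u\sum F_i}\le E\prod_i(1+vF_i)=\big\langle1,\big((1+vp)P^{m'}+vP^rSP^r\big)^t1\big\rangle\le e^{tv(p+\varepsilon/4)}.$$
Take $u=\varepsilon/16$ and use $v\le u+u^2$ to obtain
$$\operatorname{Prob}\Big(t^{-1}\sum F_i\ge p+\varepsilon/2\Big)\le e^{-t\varepsilon^2/128}.$$
If $J$, and then $n/k$, are large enough, the $F_i$ account for all but a fraction $\varepsilon/2$ of the $k$-blocks in the sample. Since $m'\le(J+1+2r)k$, this bounds the upper deviation. The complement of $D$ gives the lower deviation. □

**PROOF OF THEOREM 2.** We use the minimum distance rule of Yatracos (1985). Given $n\ge4$ and $k\le n$, take a smallest $(1/\log n)$-net at length $k$ for each of $\mathcal D_1,\dots,\mathcal D_n$. Discard the nets with more than $2^{n/(k\log n)}$ members, and let $\mathcal N$ be the union of the others. Let $\mathcal Y$ be the collection of sets $\{w:\nu(w)>\nu'(w)\}$ with $\nu,\nu'\in\mathcal N$. Choose $\tilde\mu_k\in\mathcal N$ to minimize
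$$\max_{D\in\mathcal Y}|\tilde\mu_k(D)-\hat\mu_k(D)|.$$
In all cases not covered by this rule, use the uniform distribution.

Put $\Delta=\max_{D\in\mathcal Y}|\hat\mu_k(D)-\mu_k(D)|$. For any $\nu\in\mathcal N$,
$$|\tilde\mu_k-\nu|=2\max_{D\in\mathcal Y}|\tilde\mu_k(D)-\nu(D)|\le4\max_{D\in\mathcal Y}|\nu(D)-\hat\mu_k(D)|\le2|\nu-\mu_k|+4\Delta.$$
Therefore
$$|\tilde\mu_k-\mu_k|\le3\min_{\nu\in\mathcal N}|\nu-\mu_k|+4\Delta.\tag{9}$$

If $k\le n/(\log n)^2$, then $|\mathcal Y|\le|\mathcal N|^2\le2^{4n/(k\log n)}$. Lemma 7 applies, since $P^r$ is Hilbert–Schmidt. So for each $\zeta>0$ there is a $c>0$ such that, for large $n$ and all these $k$,
$$\operatorname{Prob}(\Delta>\zeta)\le2\cdot2^{4n/(k\log n)}e^{-cn/k}\le e^{-c(\log n)^2/2}.$$
This is summable over $k$ and $n$. By the Borel–Cantelli lemma, $\Delta\to0$ almost surely, uniformly in $k\le n/(\log n)^2$.

Finally, choose $\mathcal D_i\ni\mu$ by Lemma 6(a), with $\varepsilon/2$ in place of $\varepsilon$. For large $n$, every $k$ in the range of the theorem satisfies $k\le n/(\log n)^2$ and
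$$\log N(\mathcal D_i,k,1/\log n)\le2^{\sqrt{8r(h+\varepsilon/2)\log n}}\le\frac n{k\log n}.$$
The net for $\mathcal D_i$ is thus retained, and the minimum in (9) is at most $1/\log n$. □

The same two arguments give the next two theorems.

**PROOF OF THEOREM 3.** Suppose $k\le n^{1-\varepsilon}$ and $\mu\in\mathcal K$. By Lemma 6(b), $\mu$ lies in a class with
$$\log N(\mathcal D_i,k,1/\log n)\le n^{\varepsilon/2}\le\frac n{k\log n}$$
for large $n$. The preceding proof then gives almost sure convergence.

Conversely, suppose that for every $\varepsilon>0$ we have $k(n)>n^{1-\varepsilon}$ infinitely often. Use case (II) with $\lambda=1/2$, so that $|C_j|\ge2^{m_j-1}$. Given $\alpha_j$, put $m_j=\lfloor c\log n\rfloor$. Here $c\in(0,1)$ is chosen so small that the largest allowed value of $\tau_j$, namely $\alpha_j^{\ell_j}/\ell_j$, is at least $n^{-1/2}$ for large $n$.

Choose a large $n=n_j$ for which $k_j=\min\{k(n),n\}\ge n^{1-c/4}$. Then $j/k_j\le n^{-1/2}$ and $|C_j|\ge n^{c/2}\ge j^2n/k_j$. Lowering $p_{j,1}$ gives (2), and Lemma 2 applies. □

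**PROOF OF THEOREM 4.** Use case (III) with $\lambda=1/2$ and $m_j=\lceil2\log n_j\rceil+1$. Then $|C_j|\ge n_j^2$ and $\ell_j=O(\log n_j)$. By hypothesis, we can choose $n_j\ge j^2$, as large as we please, such that $k_j=\min\{k(n_j),n_j\}\ge j\ell_j/\alpha_j$. The choice $e_{j,1}=j/k_j$ is then allowed and gives (2).

Stationary, irreducible, aperiodic countable chains are weak Bernoulli, that is, absolutely regular [Bradley (2005), Section 3]. So are their functions. □

It remains to treat block factors.

**PROOF OF COROLLARY 1.** The sequence $Z_i=(U_{i-r+1},\dots,U_i)$ is an ergodic Markov chain with $Z_0$ and $Z_r$ independent. So an $r$-block factor belongs to $\mathcal H_r$.

For a 2-block factor use instead $Z_i=(X_i,U_i)$, and put $q_a(u')=\operatorname{Prob}(F(U_0,u')=a)$. Relative to the stationary law, the density of a transition from $(a_0,u)$ to $(a,u')$ is $1_{\{F(u,u')=a\}}/q_a(u')$. Its squared $L^2$ norm is
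$$\sum_a\operatorname{Prob}(q_a(U_1)>0)\le|A|.$$
Hence the process belongs to $\mathcal H_1$. □

**PROOF OF THEOREM 5.** Identify a subset of $A$ with $\{\#\}\cup(B\times\{0,1\})$, where $|B|=b$. Use the graphs $\Gamma(m_j)$ with every $A_t=B$, and the weights $\alpha_j$ defined before (1). Give each edge the letter that it appends or deletes, and give the middle edges a fixed letter of $B$.

Let $U_i=(S_i,\xi_i)$ be i.i.d., with the following law. With probability $e_{j,l}\le\alpha_j/\ell_j$, the vertex $S_i$ is uniform in layer $l$ of level $j$. With the remaining probability it is an extra, isolated vertex. The bit $\xi_i$ is 0 if $S_i$ is in a first or last layer, and is fair otherwise.

Put $X_i=\#$ unless $S_{i-1}\to S_i$ is an edge. If it is an edge, let $X_i$ consist of its letter and the bit $\xi_{i-1}+\xi_i$, with $\theta_j(c)$ added if it is the middle edge $c$ of level $j$. This defines a 2-block factor $\mu^\theta$.

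Condition on $\{S_i\}$, and consider the maximal stretches along which it follows edges. Different stretches display independent bits. A stretch that is not a full path displays independent fair bits, whatever $\theta$ may be. A full path with label $c$ displays bits that are uniform subject to having sum $\theta_j(c)$.

Let $\tau_j$ now be the probability that $S_1,\dots,S_{\ell_j}$ is a full path of level $j$, so that
$$\tau_j=|C_j|\prod_l\frac{e_{j,l}}{|V_l|}.$$
With all $e_{j,l}=\alpha_j/\ell_j$ and $\alpha_j$ fixed, $\log(1/\tau_j)=m_j^2\log b+O(m_j\log m_j)$. Fix $\kappa\in(0,1)$ with $4\kappa^2>4-\varepsilon$. Take a large $n_j$ at which the hypothesis holds, and put
$$k_j=\Big\lceil n_j2^{-\sqrt{(4-\varepsilon)\log b\,\log n_j}}\Big\rceil,\qquad m_j=\Big\lfloor\kappa\sqrt{\log n_j/\log b}\Big\rfloor.$$
As in Theorem 1, if $n_j$ is large enough, then $m_j>m_{j-1}$ and we can lower $e_{j,1}$ to make $\tau_j=j\ell_j/k_j$. Also $|C_j|=b^{2m_j}\ge j^2\ell_jn_j/k_j$.

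The expected number of full paths of level $j$ with a given label that meet the sample is at most $(n_j+\ell_j)\tau_j/|C_j|\le2/j$. This gives (b) of Lemma 1.

For (a), let $\Phi_j$ read the label and the sum of the bits from the first string of $\ell_j-1$ consecutive letters other than $\#$. By (1), levels above $j$ are absent with probability $1-o(1)$. A full path of level $j$ occurs with probability at least $1-(1-\tau_j)^{\lfloor k_j/\ell_j\rfloor}\to1$. Full paths cannot overlap and all labels are equally likely, so the first has a uniform label. Lemma 1 completes the proof. □

**REMARK.** The constant in Theorem 2 is shown to be sharp only for $r=1$. For 2-block factors, Corollary 1 and Theorem 5 leave a gap between the constants. The estimator searches through nets, and no claim is made about its computational cost.

## 4. The redundancy problem

Up to rounding of code lengths, a sequence of prefix codes amounts to a sequence of probability distributions $Q_n$ on $A^n$. Its pointwise redundancy for the source $\mu$ is
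$$\rho_n=\log\frac{\mu_n(X_1^n)}{Q_n(X_1^n)}.$$
The nets and examples of Section 3 determine the best growth of $\log\rho_n$ on $\mathcal H_1$, to first order.

**THEOREM 6.** (a) *There is a sequence $\{Q_n\}$, depending only on $A$, such that for every $\mu\in\mathcal H_r$ of topological entropy $h$ and every $\varepsilon>0$,*
$$\rho_n\le2^{\sqrt{8r(h+\varepsilon)\log n}}\quad\text{eventually, almost surely.}$$

(b) *For every sequence $\{Q_n\}$ and all $0<\varepsilon<h\le\log|A|$, there is a $\mu\in\mathcal H_1$ of topological entropy at most $h$ such that*
$$\rho_n\ge2^{\sqrt{8(h-\varepsilon)\log n}}\quad\text{infinitely often, almost surely.}$$

**PROOF.** (a) For each $i$ and $j$, average the members of a smallest $j^{-2}$-net at length $2^j$ for $\mathcal D_i$, using the uniform distribution if $\mathcal D_i$ is empty. Mix these averages with weights $2^{-i}$. For $2^{j-1}<n\le2^j$, let $Q_n$ be the marginal of the mixture on $A^n$.

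Choose $\mathcal D_i\ni\mu$ by Lemma 6(a), with $\varepsilon/2$ in place of $\varepsilon$. Let $\nu$ be a member of its net within $j^{-2}$ of $\mu_{2^j}$. Let $D_j$ be the set of words of length $2^j$ having a prefix $w$ with $\nu(w)<\mu(w)/2$. Partitioning by the shortest such prefix gives $\nu(D_j)\le\mu(D_j)/2$. Hence
$$\mu(D_j)\le2\big(\mu(D_j)-\nu(D_j)\big)\le j^{-2}.$$
Almost surely, then, for all large $j$ and all $2^{j-1}<n\le2^j$,
$$\rho_n\le1+i+\log N(\mathcal D_i,2^j,j^{-2}).$$
Since $\log(2^jj^2)\sim\log n$, this proves (a).

(b) Use the family $\mu^\theta$ from the proof of Theorem 1, with $k(n)=n$, and look at time $n_j^*=n_j|C_j|$. Let $D_j(\theta)$ be the set of words of this length with two properties: the strings of the form (3) between consecutive markers exhibit at least half of the labels in $C_j$, and all of them satisfy $\xi+\xi'=\theta_j(u,v)$.

By (1), higher levels are absent with probability $1-o(1)$. From the first start of a cycle, the time needed for $|C_j|$ full runs has mean at most $(s+4)|C_j|k_j/j=o(n_j^*)$. Their labels are independent and uniform, so the fraction of $C_j$ that they cover tends to $1-e^{-1}>1/2$ in probability. Thus $\mu^\theta(D_j(\theta))\to1$, uniformly in $\theta$.

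Now let $\theta$ consist of independent fair bits. A fixed word lies in $D_j(\theta)$ with probability at most $2^{-|C_j|/2}$. Therefore
$$E_\theta\,\mu^\theta\big(D_j(\theta)\cap\{\rho_{n_j^*}\le|C_j|/4\}\big)\le2^{|C_j|/4}\,E_\theta\,Q_{n_j^*}(D_j(\theta))\le2^{-|C_j|/4}.$$
Under the joint law of $\theta$ and the sample path, the event $\rho_{n_j^*}>|C_j|/4$ has probability tending to 1. So it occurs infinitely often almost surely, and by Fubini's theorem the same is true for some fixed $\theta$.

By (4), $\log n_j^*\sim\log n_j$. Since $\kappa^2h'>h-\varepsilon$, it also follows from (4) that $|C_j|/4\ge2^{\sqrt{8(h-\varepsilon)\log n_j^*}}$ for large $j$. □

For square integrable transition densities, then, the number of blocks needed for estimation and the number of excess bits needed for coding have the same exponent, $\sqrt{8h\log n}$.

## REFERENCES

ABRAHAM, K., GASSIAT, E. and NAULET, Z. (2023). Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293.

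ASSOUAD, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.* **296** 1021–1024.

BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

CSISZÁR, I. and SHIELDS, P. C. (1996). Redundancy rates for renewal and other processes. *IEEE Trans. Inform. Theory* **42** 2065–2072.

HAN, Y., JIANG, T. and WU, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

HAN, Y., JIAO, J. and WEISSMAN, T. (2015). Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory* **61** 6343–6354.

HSU, D., KAKADE, S. M. and ZHANG, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. System Sci.* **78** 1460–1480.

JAEGER, H. (2000). Observable operator models for discrete stochastic time series. *Neural Comput.* **12** 1371–1398.

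MARTON, K. and SHIELDS, P. C. (1994). Entropy and the consistent estimation of joint distributions. *Ann. Probab.* **22** 960–977. [Correction (1996) **24** 541–545.]

MOSSEL, E. and ROCH, S. (2006). Learning nonsingular phylogenies and hidden Markov models. *Ann. Appl. Probab.* **16** 583–614.

ORNSTEIN, D. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

OSELEDETS, I. V. (2011). Tensor-train decomposition. *SIAM J. Sci. Comput.* **33** 2295–2317.

SARIG, O. (2002). Subexponential decay of correlations. *Invent. Math.* **150** 629–653.

SHARAN, V., KAKADE, S., LIANG, P. and VALIANT, G. (2018). Prediction with a short memory. In *Proc. 50th ACM Symposium on Theory of Computing* 1074–1087.

SHIELDS, P. C. (1993). Universal redundancy rates do not exist. *IEEE Trans. Inform. Theory* **39** 520–524.

YATRACOS, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* **13** 768–774.
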